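# Noisy Images, Confidence Regions and Betti Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which topological features of a noisy $d$-dimensional image with $n$ sites can be asserted at a guaranteed confidence level when nothing is assumed about the signal. For $d=1$ the features are peaks, and they can be counted by minimizing over a universal confidence region. We treat the $k$th Betti number of an excursion set for all $k$ and all $d\ge2$. An honest lower confidence bound which eventually finds every feature of every continuous signal exists if and only if $|2k+1-d|\le1$. If $d=2k+1$, the depth needed to detect smooth features is of exact order $\sigma n^{-1/(4d)}$. If $|2k+1-d|=1$, it lies between two powers of $1/\log n$. In all other cases it is of the order of the noise level $\sigma$, however large the image. In three dimensions faint tunnels can therefore be certified at the rate $n^{-1/12}$, although faint components and cavities cannot be certified consistently. A single confidence region attains all the upper bounds.

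## 1. Introduction

The analysis of a noisy image often ends in a qualitative statement: the bright region has two pieces, a tunnel runs through it, or it encloses a cavity. Methods supporting such statements include multiscale tests (Dümbgen and Spokoiny, 2001; Eckle et al., 2018), the homology of kernel estimates (Bobrowski, Mukherjee and Taylor, 2017) and confidence sets for persistence diagrams (Fasy et al., 2014). In more than one dimension their topological guarantees assume smoothness or refer to a smoothed signal.

In one dimension neither is necessary. Davies, Kovac and Meise (2009) minimize the number of local extremes over a confidence region which is valid for every signal, and they calculate how pronounced a peak has to be in order to be counted. We study the corresponding question in higher dimensions.

The model is
$$Y(x)=f(x)+\sigma Z(x),\qquad x\in V=\{1,\dots,m\}^d,\quad n=m^d,\quad d\ge2, \tag{1}$$
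where the $Z(x)$ are independent standard normal variables and $\sigma$ is known. The voxel of a site $x$ is the closed unit cube centred at $x$. For $g:V\to\mathbb R$ let $X(g)$ be the union of the voxels with $g(x)>0$. For $0\le k<d$ let $\beta_k(g)$ be the $k$th reduced Betti number of $X(g)$ with coefficients modulo 2. For $d=3$ the numbers $\beta_0+1$, $\beta_1$ and $\beta_2$ count components, tunnels and cavities.

The answer depends on
$$\nu=|2k+1-d|. \tag{2}$$
For smooth features of fixed shape, the depth required by the best honest procedure has the following order.

| Case | Depth | Examples |
|---|---|---|
| $\nu=0$ | $\sigma n^{-1/(4d)}$ | tunnels for $d=3$ |
| $\nu=1$ | between $\sigma(\log n)^{-(d+2)/8}$ and $\sigma(\log n)^{-1/4}$ | $k=0,1$ for $d=2$; $k=1,2$ for $d=4$ |
| $\nu\ge2$ | $\sigma$ | components and cavities for $d\ge3$ |

The three cases arise as follows. A feature of degree $k$ can be destroyed by filling it with a membrane of dimension $k+1$ or by cutting it with one of dimension $d-k$. The smaller membrane has about $m^q$ sites, where
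$$q=\min(k+1,d-k)=(d+1-\nu)/2 .$$
A membrane can be hidden from linear statistics by changing the signal beside it in the opposite direction. It still contributes to the sum of squares, whose noise is of order $m^{d/2}$. The rows of the table are the cases $q>d/2$, $q=d/2$ and $q<d/2$.

Section 2 defines a confidence region $\mathcal C_n$. In Section 3 we minimize Betti numbers over it and obtain the upper bounds (10) and (12). Section 4 contains the lower bound (14), which applies to all honest procedures. Most proofs are in the Appendix.

## 2. The confidence region $\mathcal C_n$

### 2.1. Honest statements about shape

Donoho (1988) showed that measures of complexity such as the number of modes admit lower confidence bounds but no useful upper ones. For one-dimensional regression we refer to Davies and Kovac (2001) and Bauer et al. (2017). In higher dimensions the usual tool is a confidence band combined with the stability theorem of Cohen-Steiner, Edelsbrunner and Harer (2007). A band valid for all $f$ has width of order $\sigma\sqrt{\log n}$, so this method becomes less sensitive as the image grows.

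Following Li (1989) and Davies, Kovac and Meise (2009), a region is *universal and honest* at level $\alpha\in(0,1)$ if it covers every $f:V\to\mathbb R$ with probability at least $\alpha$. A possibly randomized statistic $\hat\beta$ is an *honest bound* if
$$P_f\big(\hat\beta\le\beta_k(f)\big)\ge\alpha\qquad\text{for all } f:V\to\mathbb R. \tag{3}$$

Distances are taken in the maximum norm, and constants $c,C$ depend only on $d$ unless otherwise indicated. Cycles are reduced singular cycles in $\mathbb R^d$ modulo 2. A set of sites is identified with the union of its voxels. A cycle *can be moved off $E$ within $\rho$* if it is homologous, inside the closed $\rho$-neighbourhood of its support, to a cycle disjoint from $E$.

### 2.2. Definition of $\mathcal C_n$

For a power of two $b\le m$, divide $\mathbb Z^d$ into cubic *tiles* of side $b$. The *window* $W(Q)$ of a tile $Q$ is the concentric cube of $9^d$ tiles. A *chain* is a sequence of distinct tiles, each touching the next, whose windows meet $V$. Put
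$$\ell_b=\Big\lceil(d+1)\log\frac mb+\log\frac4{1-\alpha}\Big\rceil .$$

The first ingredient is a region of the type used by Davies and Kovac (2001), with chains in place of intervals. With $\tau^2=2+2d\log3$ let
$$\mathcal A_n=\Big\{g:\ \Big|\sum_{x\in I}(Y(x)-g(x))\Big|\le\tau\sigma\ell_1\ \text{ for all chains } I\subset V \text{ of } \ell_1 \text{ sites}\Big\}. \tag{4}$$

The second ingredient is a test for membranes. Let $\varepsilon_0>0$ be a small constant, fixed in Section 5.2.4, and put
$$s_b=C_1b^{-1/2}\quad(d\text{ odd}),\qquad s_b=C_1(\log b)^{-1/2}\quad(d\text{ even}).$$
For suitable constants $C_1$ and $b_*>1$ and every $b\ge b_*$, we construct in the Appendix a family of non-empty subsets of each window, called *obstacles*. The family is closed under taking supersets. We also construct a randomized test based on independent signs $\xi_x\in\{-1,1\}$, $x\in W(Q)$, with means $\mu_x\ge0$. They have the following properties.

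**(5)** *Let $E\subset\mathbb Z^d$ be finite. If a cycle of dimension at most $d/2$ meets no tile $Q$ for which $E\cap W(Q)$ is an obstacle, then it can be moved off $E$ within $6b$.*

**(6)** *The test rejects with probability at most $\varepsilon_0$ if all $\mu_x=0$. It rejects with probability at least $1-\varepsilon_0$ if $\{x:\mu_x\ge s_b\}$ is an obstacle.*

To obtain signs from the data, generate independent standard noise $Z'$ and put $Y^\pm=Y\pm\sigma Z'$. These are two independent images of $f$ with variance $2\sigma^2$. Divide $V$ into boxes, called *cells*, with sides between $\lceil b^{3/4}\rceil$ and $2\lceil b^{3/4}\rceil$. On each cell let $\hat f_b$ be the least squares fit to $Y^+$ by a polynomial of degree less than $2d$. With $\lambda_0$ the median of $|N(0,1)|$, put
$$\xi_x=\operatorname{sign}\big(|Y^-(x)-\hat f_b(x)|-\sqrt2\,\sigma\lambda_0\big),\qquad x\in V,$$
and use independent fair signs outside $V$.

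Given $Y^+$ the signs are independent. The mean $\mu_x$ is a smooth even function of $\theta_x=(f(x)-\hat f_b(x))/\sigma$. It increases with $|\theta_x|$, vanishes at zero and has a positive second derivative there. Hence
$$c\min(\theta_x^2,1)\le\mu_x\le C\theta_x^2. \tag{7}$$
After increasing $b_*$ we can therefore choose $\delta_b=C\sigma\sqrt{s_b}$ so that $|f(x)-\hat f_b(x)|>\delta_b$ implies $\mu_x\ge s_b$.

Run the test in every window, with separate randomizations. A tile $Q$ *contradicts* $g$ if its test accepts although $\{x\in W(Q)\cap V:|g(x)-\hat f_b(x)|>\delta_b\}$ is an obstacle. We define $\mathcal C_n$ as the set of $g\in\mathcal A_n$ such that, for every power of two $b\in[b_*,m]$, fewer than half of the tiles in any chain of length $\ell_b$ contradict $g$. Then for every $n$
$$P_f(f\in\mathcal C_n)\ge\alpha\qquad\text{for all } f:V\to\mathbb R. \tag{8}$$

Checking a pilot estimate against the size of its residuals is the idea behind the confidence balls of Li (1989), Baraud (2004) and Robins and van der Vaart (2006). For even $d$ our test iterates a quadratic form over several scales. That device is due to Chatterjee and Zeitouni (2018), who built on Lacoin (2010) to detect a path in the plane; see also Arias-Castro et al. (2008) and Berger and Peres (2013). Here it has to work for membranes of any topological type, with an arbitrary signal elsewhere.

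## 3. Topological regularization

### 3.1. Generalities

Put
$$\hat\beta_k=\min\{\beta_k(g):g\in\mathcal C_n\},\qquad\min\emptyset=\infty. \tag{9}$$
By (8) these bounds are honest simultaneously for all $k$. As $\mathcal C_n$ does not refer to the level zero, the same is true simultaneously for all excursion levels.

We describe features by linking. Disjoint cycles of dimensions $k$ and $d-k-1$ have a linking number modulo 2. It is bilinear and depends only on the homology class of each cycle in the complement of the other.

We say that $f$ has *$\kappa$ features of degree $k$, depth $\delta>0$ and width $w$* if there are $k$-cycles $z_1,\dots,z_\kappa$ and $(d-k-1)$-cycles $z'_1,\dots,z'_\kappa$ with an invertible matrix of linking numbers such that

- every $x\in\mathbb Z^d$ within distance $w$ of some $z_i$ lies in $V$ and has $f(x)\ge\delta$;
- every $x\in V$ within distance $w$ of some $z'_j$ has $f(x)\le-\delta$.

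For a tunnel in three dimensions these are a bright loop and a dark loop passing through it.

### 3.2. Features of arbitrary degree

*If $f$ has $\kappa$ features of degree $k$ with $\delta>2\tau\sigma$ and $w\ge4\ell_1$, then*
$$P_f(\hat\beta_k\ge\kappa)\ge1-1/m. \tag{10}$$

We give this calculation here, as its last step is needed again. There are at most $m^d3^{d\ell_1}$ chains in (4), so
$$P_f(f\notin\mathcal A_n)\le m^d3^{d\ell_1}e^{-\tau^2\ell_1/2}=m^de^{-\ell_1}\le(1-\alpha)/(4m).$$
If $f,g\in\mathcal A_n$, their averages over any chain of $\ell_1$ sites differ by at most $2\tau\sigma$. Neither $\{g\le f-\delta\}$ nor $\{g\ge f+\delta\}$ can then contain such a chain, and the components of these sets have diameter less than $\ell_1$. By statement (A) of the Appendix we can move the $z_i$ off the first set and the $z'_j$ off the second, within $\ell_1$.

The $w/2$-neighbourhoods of the two families are disjoint, so the linking numbers have not changed. The moved $z_i$ lie in $X(g)$ and the moved $z'_j$ lie in its complement. A sum of the $z_i$ which bounds in $X(g)$ has linking number zero with every $z'_j$, so it is the empty sum. Thus $\beta_k(g)\ge\kappa$.

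### 3.3. Features of middle degree

Both families of cycles have dimension at most $d/2$ precisely when $\nu\le1$. In this case (5) applies and much fainter features are found.

*Let $\nu\le1$ and let $b\in[b_*,m]$ be a power of two. Suppose that $f$ has $\kappa$ features of degree $k$ with*
$$w\ge20\,b\,\ell_b,\qquad \delta>2\delta_b=\begin{cases}C\sigma b^{-1/4},&\nu=0,\\ C\sigma(\log b)^{-1/4},&\nu=1.\end{cases} \tag{11}$$
*Suppose also that, on each cell which comes within $w$ of the cycles, $f$ differs by at most $\sigma b^{-d/3}$ from a polynomial of degree less than $2d$. Then*
$$P_f(\hat\beta_k\ge\kappa)\ge1-b/m. \tag{12}$$

The procedure is not told $b$, $\delta$, $w$ or the position of the features. The smoothness condition concerns only its power, since (8) holds for every $f$.

### 3.4. Rates of detection

Let $f_0$ be continuous on $[0,1]^d$ and let
$$f(x)=A\,f_0\big((x-\tfrac12\mathbf 1)/m\big),\qquad A=A_n>0. \tag{13}$$
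Suppose there are $\kappa$ cycles of dimension $k$ in $\{f_0>0\}\cap(0,1)^d$ and $\kappa$ cycles of dimension $d-k-1$ in $\mathbb R^d\setminus\{f_0\ge0\}$ with an invertible linking matrix. If $f_0$ is smooth and zero is a regular value of $f_0$ and of its restrictions to the faces of the cube, Alexander duality allows $\kappa$ to be the full reduced Betti number of $\{f_0\ge0\}$.

By compactness $f$ has $\kappa$ features of depth $c(f_0)A$ and width $c(f_0)m$. It follows that $P_f(\hat\beta_k\ge\kappa)\to1$ in each of the following situations.

1. The degree is arbitrary and $A\ge C(f_0)\sigma$. This is (10). In the remaining cases we may therefore assume that $A/\sigma$ is bounded.
2. $\nu\le1$ and $A$ is fixed. Choose a fixed $b$ with $2\delta_b<\delta$. The remaining conditions for (12) hold for large $m$, by uniform continuity. One may even take $\alpha=1-1/n$.
3. $\nu=1$, $f_0$ is Hölder continuous and $A\ge C(f_0)\sigma(\log n)^{-1/4}$. Take $b$ to be of the order of a sufficiently small power of $m$.
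4. $\nu=0$, $f_0\in C^{2d}$ and $An^{1/(4d)}/\sigma\to\infty$. Let $b/m$ tend to zero sufficiently slowly. The Taylor remainder on a cell is $O(\sigma(b^{3/4}/m)^{2d})=O(\sigma b^{-d/2})$.

## 4. Limits of honest detection

### 4.1. The problem

We now show that no other procedure avoids the three cases. Let $D\subset V$ be a cube of side $4w$, with coordinates $\{1,\dots,4w\}^d$, and put $M=\{w+1,\dots,3w\}$. We say that $f$ contains a *standard feature* of degree $k$, size $w$ and amplitude $\delta$ if

- $|f|\le\delta$ on $D$;
- $f\le0$ on $M^{k+1}\times\{1,\dots,4w\}^{d-k-1}$ and $f>0$ on the rest of $D$;
- $f\le0$ at the sites of $V\setminus D$ which touch $D$.

The part of $X(f)$ in $D$ is then a thickened $k$-sphere. Elsewhere $f$ is arbitrary. We assume throughout that $w$ exceeds a constant depending on $d$.

### 4.2. Arbitrary procedures

*If $f$ contains a standard feature, every honest bound $\hat\beta$ satisfies*
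$$P_f\big(\hat\beta\ge\beta_k(f)\big)\le1-\alpha+C\,\frac{\delta^2}{\sigma^2}\sqrt{G(w)},\qquad G(w)=\begin{cases}w,&\nu=0,\\(\log w)^{1+d/2},&\nu=1,\\1,&\nu\ge2.\end{cases} \tag{14}$$

Take $m=4w$ and $D=V$. Choose an infinitely differentiable $f_0$ which is negative on $(\frac14,\frac34)^{k+1}\times[0,1]^{d-k-1}$ and positive outside the closure of this set. The signal (13) then contains a standard feature and is covered by Section 3.4 with $\kappa=1$. This gives the lower bounds in the table.

If $\nu\ge2$ and $A$ is a sufficiently small fixed multiple of $\sigma$, the right side of (14) is bounded away from one. Together with the second case of Section 3.4 this proves the following statement.

*Honest bounds which find all features of degree $k$ of every fixed continuous signal, with probability tending to one, exist if and only if $|2k+1-d|\le1$.*

For $\nu=1$ our two bounds have different powers of $\log n$, and we do not determine the exact power here. Our constants are far from practical, and we make no claim about the cost of computing (9).

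### 4.3. Linear inequalities

The nonlinear tests in $\mathcal C_n$ cannot be replaced by more inequalities of the usual kind. Let $\psi$ range over any finite set of unit vectors in $\mathbb R^V$. Choose positive thresholds with $\sum_\psi e^{-\lambda_\psi^2/2}\le1-\alpha<1/2$, and for a margin $\varepsilon>0$ put
$$\mathcal L_n=\{g:|\langle\psi,Y-g\rangle|\le(1+\varepsilon)\sigma\lambda_\psi\text{ for all }\psi\}.$$
For large $n$ this includes any $O(n)$ inequalities with the threshold $\sigma\sqrt{3\log n}$.

*If $f$ contains a standard feature with $\delta\le c\varepsilon\sigma$, then whatever its degree and size*
$$P_f\Big(\min_{g\in\mathcal L_n}\beta_k(g)<\beta_k(f)\Big)\ge\alpha. \tag{15}$$

## 5. Appendix

### 5.1. Moving cycles

Let $E\subset\mathbb Z^d$ be finite and let $z$ be a cycle of dimension $p<d$. After rescaling, the three statements below also apply to sets of tiles.

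#### 5.1.1. Small components

**(A)** *If all components of $E$ have diameter less than $\rho$, then $z$ can be moved off $E$ within $\rho$.*

Let $E_0$ be the union of the components which meet $z$. Let $U$ be the open $\rho$-neighbourhood of $z$ with the other components removed. Then $U$ is open and contains $z$ and $E_0$. Consider the exact sequence
$$H_p(U\setminus E_0)\to H_p(U)\to H_p(U,U\setminus E_0)\cong H_p(\mathbb R^d,\mathbb R^d\setminus E_0),$$
where the isomorphism is excision. Since $z$ bounds in $\mathbb R^d$, its image on the right is zero. Its class therefore comes from $U\setminus E_0$, which is disjoint from $E$.

#### 5.1.2. Few sites

**(B)** *There is $c_0>0$ with the following property. If $R\ge1$ and each point of $z$ has at most $c_0R^{d-p}$ sites of $E$ within distance $3R$, then $z$ can be moved off $E$ within $3R$.*

This is a form of the deformation theorem of Federer and Fleming (1960). We prove it by displacing vertices at random, a method also used by Gromov and Guth (2012).

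Take a $p$-simplex of diameter at most $3dR$. Displace its vertices by independent vectors, uniform on $[-R,R]^d$. Then
$$P(\text{the simplex meets a given cube of side }a)\le C(a/R)^{d-p}. \tag{16}$$
Indeed, for $a\le R$ take an $(a/R)$-net of barycentric coordinates with $C(R/a)^p$ points. If the simplex meets the cube, the image of a net point lies within $Ca$ of it. Each image has a density bounded by $CR^{-d}$, because one barycentric coordinate is at least $1/(p+1)$. A union bound gives (16).

We use the local lemma of Erdős and Lovász (1975). If each of finitely many events has probability at most $1/(4t)$ and is independent of the family of all but $t\ge1$ of the others, then with positive probability none occurs. Our events depend on the vertices of one simplex in a complex of bounded degree. It therefore suffices that their probabilities are at most a constant $\pi_0(d)$.

Take the standard triangulation of the grid $R\mathbb Z^d$. Within the union of the closed simplices meeting it, $z$ is homologous to a simplicial cycle. Displace its vertices as above. Each displaced simplex lies within $2R$ of a point of $z$ which can be fixed in advance. By (16) it meets $E$ with probability at most $Cc_0\le\pi_0$, if $c_0$ is small. The local lemma gives a displacement for which no simplex meets $E$, and the straight-line homotopy proves (B).

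#### 5.1.3. Low energy

Let $d=2q$. The *energy* of a set $F$ of sites is $\sum_{x\ne y\in F}|x-y|^{-q}$. A *class* is a residue class of $\mathbb Z^d$ modulo 9.

**(C)** *There are $c_1\in(0,1)$ and $R_*\ge8$ with the following property. Let $p\le q$ and let $R\ge R_*$ be a power of two. Suppose that, for each point of $z$ and each class, the sites of $E$ in that class within distance $3R$ of the point have energy at most $c_1R^q\log R$. Then $z$ can be moved off $E$ within $3R$.*

Let $F$ be the set of sites of $E$ within $3R$ of a point of $z$. All distances in $F$ are at most $6R$, so the hypothesis gives
$$|F|\le CR^q\sqrt{\log R}. \tag{17}$$
For $p<q$ and large $R_*$ the assertion follows from (B).

Let $p=q$. Pass to a simplicial cycle and displace its vertices as in the proof of (B). Let $\Delta$ be one of the displaced simplices, and let $F$ belong to its associated point of $z$. Call $\Delta$ *replaceable* if some singular chain within distance $\sqrt R$ of $\Delta$ has the same boundary as $\Delta$ and misses $F$. Such a chain misses all of $E$.

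It suffices to show that $\Delta$ is replaceable with probability at least $1-\pi_0$. The local lemma then makes all simplices replaceable at once. Each replacement changes the cycle by a boundary in a convex neighbourhood of the simplex, and (C) follows.

Let $N(r)$ be the number of ordered pairs of distinct sites of $F$ in the same class at distance at most $8dr$. Summing over powers of two gives
$$\sum_r r^{-q}N(r)\le Cc_1R^q\log R .$$
We can thus fix a power of two $r\in[R^{1/4},R^{1/2}]$ with $N(r)\le Cc_1R^qr^q$.

Call a point *crowded* if more than $c_0r^q$ sites of $F$ lie within $4dr$ of it. For large $R_*$ each crowded point accounts for at least $cr^{2q}$ of the pairs counted by $N(r)$. A maximal set of crowded points at mutual distances greater than $8dr$ therefore has at most $Cc_1(R/r)^q$ elements. By (16), $\Delta$ contains a crowded point with probability at most $Cc_1$.

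Now apply the standard edgewise subdivision to $\Delta$. It gives a complex of bounded degree with $(R/r)^q$ simplices of diameter at most $3qr$. Displace all its vertices by new independent vectors, uniform on $[-r,r]^d$. Join $\partial\Delta$ to its displaced copy by the straight-line homotopy, and call the track of this homotopy the *collar*. The displaced small simplices and the collar form a singular chain whose boundary is the subdivision of $\partial\Delta$. Adding a singular chain supported in $\partial\Delta$ makes the boundary exactly $\partial\Delta$.

The collar lies within distance one of the images of $CR^{q-1}r$ fixed parameter values. Each image has density at most $CR^{-2q}$, owing to the first displacement. By (17) the collar meets $F$ with probability at most
$$CR^{q-1}r\,|F|\,R^{-2q}\le C\sqrt{(\log R)/R}.$$
Choose $c_1$ small and $R_*$ large. By Markov's inequality, with probability at least $1-\pi_0$ the simplex $\Delta$ has both of the following properties:

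- it contains no crowded point;
- given $\Delta$, the collar meets $F$ with probability at most $\pi_0$.

Fix such a $\Delta$. Each small displaced simplex meets $F$ with probability at most $Cc_0\le\pi_0$, by (16). The part of the collar over any one small boundary face does so with probability at most $\pi_0$. The local lemma, applied to the second displacement, shows that $\Delta$ is replaceable.

### 5.2. Proofs of Section 2.2

#### 5.2.1. Proofs of (5) and (6) for odd $d$

Define an obstacle to be a set of more than $c_0b^{(d+1)/2}$ sites. If $p\le d/2$ then $d-p\ge(d+1)/2$, so (5) follows from (B) with $R=b$.

The sum of the signs in the window has variance at most $(9b)^d$. Reject if it exceeds $((9b)^d/\varepsilon_0)^{1/2}$. Its mean is zero in the first case of (6). In the second case the mean is at least $c_0C_1b^{d/2}$, which exceeds twice the threshold if $C_1$ is large. Chebyshev's inequality proves (6).

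#### 5.2.2. A quadratic statistic

Let $d=2q$ and $R\ge2$, and let $S\subset\mathbb Z^d$ lie in a cube of side $9R$. For $x,y\in S$ put $K_{xx}=0$ and
$$K_{xy}=\frac{1}{R^q\sqrt{\log R}\;|x-y|^q}\quad(x\neq y),\qquad T(\xi)=R^{-q}\sum_x\xi_x+\sum_{x,y}K_{xy}\xi_x\xi_y .$$
For independent signs with means $\mu\in[0,1]^S$ we claim that
$$E_\mu T=T(\mu),\qquad \operatorname{Var}_\mu T\le C(1+T(\mu)). \tag{18}$$
We claim further that there is a function $\Phi:\{-1,1\}^S\to[-1,1]$ with
$$E_0\Phi=0,\qquad E_\mu\Phi\ge c\min(1,T(\mu))\quad\text{for all }\mu\in[0,1]^S. \tag{19}$$

Summation over shells gives
$$\sum_yK_{xy}\le C,\qquad\sum_yK_{xy}^2\le CR^{-2q},\qquad\sum_xK_{xy}K_{xy'}\le CK_{yy'}\quad(y\ne y').$$
For the last bound put $\rho=|y-y'|$ and use
$$\sum_{x\ne y,y'}|x-y|^{-q}|x-y'|^{-q}\le C\log(18R/\rho)\le C(R/\rho)^q .$$
Expanding $T$ in the centred signs gives
$$\operatorname{Var}_\mu T\le\sum_x\big(R^{-q}+2(K\mu)_x\big)^2+2\sum_{x,y}K_{xy}^2 .$$
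The preceding bounds show that $\|K\mu\|_2^2\le CT(\mu)$, and (18) follows.

For (19) let $\phi(v)=\max(-1,\min(v,1))$ and put
$$\Phi=\tfrac12\big(\phi(\gamma T)-E_0\phi(\gamma T)\big).$$
We first choose a large constant $t_0$ and then a small $\gamma\le1/t_0$. Write $t=T(\mu)$.

Suppose $t\ge t_0$. By (18) we may assume $E_\mu|T-t|\le t/4$ and $E_0|T|\le t_0/4$. The elementary inequality
$$\phi(\gamma T)\ge\phi(\gamma t)\,(1-2|T-t|/t)$$
gives $E_\mu\phi(\gamma T)\ge\gamma t_0/2$. Hence $E_\mu\Phi\ge\gamma t_0/8$.

Suppose $t\le t_0$. The function $\chi(v)=v-\phi(v)$ is 1-Lipschitz and vanishes on $[-1,1]$. Changing $\xi_x$ from $-1$ to $1$ changes $T$ by $2D_x$, where $D_x=R^{-q}+2(K\xi)_x$ and $|D_x|\le C$. For small $\gamma$ this affects $\chi(\gamma T)$ only if $|T|>1/(2\gamma)$. For $0\le u\le1$ the Cauchy–Schwarz inequality therefore gives
$$\Big|\frac d{du}E_{u\mu}\chi(\gamma T)\Big|\le\gamma\sum_x\mu_x\,(E_{u\mu}D_x^2)^{1/2}\,P_{u\mu}\big(|T|>1/(2\gamma)\big)^{1/2}.$$
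Here $(E_{u\mu}D_x^2)^{1/2}\le CR^{-q}+2(K\mu)_x$, and the last factor is at most $C\gamma$ by (18). The right side is thus at most $C\gamma^2t$. Integrating in $u$ gives $2E_\mu\Phi\ge\gamma t-C\gamma^2t\ge\gamma t/2$ for small $\gamma$. This proves (19).

#### 5.2.3. Proofs of (5) and (6) for even $d$

We use tiles of sides $1=b_0<b_1<\dots<b_{I+1}=b$. The ratios $R_i=b_{i+1}/b_i\ge R_*$ are powers of two, chosen below. The *inputs* of a tile of level $i+1$ are the tiles of level $i$ whose windows lie in its window. Their classes and energies are calculated in units of $b_i$.

Given $E$, mark the sites of $E$. Mark a tile of level $i+1$ if its marked inputs in some class have energy greater than $c_1R_i^q\log R_i$. Whether a tile $Q$ of side $b$ is marked depends only on $E\cap W(Q)$, and does so monotonically. If it is marked we call $E\cap W(Q)$ an obstacle.

Every tile of level $i$ with centre within $3b_{i+1}$ of a tile of level $i+1$ is one of its inputs. By (C), a cycle of dimension at most $q$ which misses the marked tiles of level $i+1$ can be moved off those of level $i$ within $3b_{i+1}$. Descending through the levels proves (5).

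For the test we attach a sign to every tile of level at most $I$. At level zero it is $\xi_x$. For a tile of level $i+1$, choose one of the $9^d$ classes at random and evaluate $\Phi$, with $R=R_i$, on the signs of the inputs in that class. Then draw a sign with this conditional mean. Tiles of one class have disjoint windows, so their signs are independent.

By (19) all these signs have non-negative means, and all means vanish if $\mu=0$. Now mark tiles starting from $E=\{x:\mu_x\ge s_b\}$. If the marked tiles of level $i$ have means at least $t_i$, then by (19) those of level $i+1$ have means at least
$$c_2\min\big(1,\,t_i^2\sqrt{\log R_i}\big), \tag{20}$$
where $c_2\in(0,1)$ is a constant.

Put $t_i=2^is_b$ and let $I$ be the first index with $t_I>c_2/2$. For $i<I$ let $R_i$ be the smallest power of two with $R_i\ge R_*$ and $\log R_i\ge4/(c_2t_i)^2$. Then (20) is at least $t_{i+1}$. If $C_1$ is large,
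$$\sum_{i<I}\log R_i\le C/s_b^2\le\tfrac12\log b .$$
The remaining ratio $R_I=b/b_I$ is therefore at least $\sqrt b$.

Reject if $T$, with $R=R_I$, exceeds $(\log b)^{1/4}$ for some class of inputs of $Q$. If $\mu=0$, all these statistics have mean zero. If $Q$ is marked, one of them has mean at least $c\sqrt{\log b}$. By (18) and Chebyshev's inequality both error probabilities are at most $C/\sqrt{\log b}$. This proves (6) for large $b_*$.

#### 5.2.4. Proof of (8)

Fix $b$. Conditioning on $Y^+$ and using (6) and (7), a given tile contradicts $f$ with probability at most $\varepsilon_0$. This event depends only on the data in the cells meeting the window and on the randomization used there. Cells have side at most $b$, so the events are independent for tiles congruent modulo 11.

More generally, consider any events attached to the tiles which have this independence property and probabilities at most $2\varepsilon_0$. There are at most $(11m/b)^d3^{d\ell}$ chains of length $\ell$. Any set of at least $\ell/2$ tiles contains at least $\ell/(2\cdot11^d)$ congruent ones. The probability that the events occur on at least half of some chain of length $\ell=\ell_b$ is thus at most
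$$(11m/b)^d\,3^{d\ell}\,2^\ell\,(2\varepsilon_0)^{\ell/(2\cdot11^d)}\le(m/b)^de^{-\ell}\le\frac{(1-\alpha)b}{4m}, \tag{21}$$
provided $\varepsilon_0=\varepsilon_0(d)$ is small. Summing over $b$ and adding the bound for $\mathcal A_n$ from Section 3.2 proves (8).

### 5.3. Proofs of Section 3.3

#### 5.3.1. Proof of (12)

Consider only tiles whose windows lie within $w$ of the cycles. Call such a tile *clean* if its test accepts and $|\hat f_b-f|\le\delta_b$ on $W(Q)\cap V$.

On a cell, polynomials $P$ of degree less than $2d$ satisfy $\max P^2\le C\operatorname{mean}P^2$. The entries of the least squares projection are therefore at most $C$ divided by the number of sites in the cell. It follows that $\hat f_b(x)$ has bias at most $C\sigma b^{-d/3}$ and standard deviation at most $C\sigma b^{-3d/8}$. For large $b_*$, with probability at least $1-\varepsilon_0/2$,
$$|\hat f_b-f|\le C\sigma b^{-d/3}\le\delta_b\qquad\text{on }W(Q)\cap V .$$
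On this event (7) gives $\sum_x\mu_x^2\le Cb^{-d/3}$. The $\chi^2$-divergence of the signs from fair signs is $\prod_x(1+\mu_x^2)-1$, so their total variation distance is at most $\varepsilon_0/2$ for large $b_*$.

By (6) a tile is clean with probability at least $1-2\varepsilon_0$. By (21), with probability at least $1-b/m$, more than half of every chain of $\ell_b$ such tiles is clean. Assume that this holds.

Let $g\in\mathcal C_n$, and let $E$ consist of the sites of $V$ within $w/2$ of the cycles at which $|g-f|\ge\delta$. Call $Q$ *blocked* if $E\cap W(Q)$ is an obstacle. The window of a blocked tile lies within $w/2+9b\le w$ of the cycles. Since $\delta>2\delta_b$, a tile which is both blocked and clean contradicts $g$. There is consequently no chain of $\ell_b$ blocked tiles, and the components of their union have diameter less than $b\ell_b$.

By (A) every $z_i$ and $z'_j$ can be moved off the blocked tiles within $b\ell_b$. By (5) it can then be moved off $E$ within a further $6b$. All voxels met by the moved cycles have centres within $w/2$ of the original cycles, so $|g-f|<\delta$ at those which belong to $V$. The moved $z_i$ thus lie in $X(g)$ and the moved $z'_j$ in its complement. The linking argument of Section 3.2 gives $\beta_k(g)\ge\kappa$.

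### 5.4. Proofs of Section 4

We construct a random $g$ with $\beta_k(g)=\beta_k(f)-1$ and apply the second moment method (Ingster and Suslina, 2003). The membrane is a higher-dimensional version of the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) used for testing. The moment calculation follows the usual one for local times (Pitt, 1978).

#### 5.4.1. A random membrane

Let $q=\min(k+1,d-k)$. As $d\ge2$ we have $q<d$. Write the sites of $D$ as $(u,v)\in\mathbb Z^q\times\mathbb Z^{d-q}$ in one of two ways.

- *Filling*, if $k+1\le d-k$. Put $u=(x_1,\dots,x_{k+1})$ and $U=M^{k+1}$.
- *Cutting*, otherwise. Put $u=(x_1,x_{k+2},\dots,x_d)$ and let $U$ consist of the $u$ with $x_1>3w$.

Let $F_\rho:\mathbb R^q\to\mathbb R^{d-q}$ be the multilinear interpolation of independent vectors, uniform on $[-1,1]^{d-q}$, placed on the grid $\rho\mathbb Z^q$. It is bounded by one and has Lipschitz constant at most $2q/\rho$. At each point some vector has weight at least $2^{-q}$. No vector affects two points at distance $2\rho$ or more.

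With independent fields, $J=\lfloor\log_2w\rfloor$ and $a=2^{q+2}$, put
$$h=2w\mathbf 1+\sum_{j=0}^J\eta_j2^jF_{2^j},\qquad H=h+aF_{4qa},$$
where
$$\eta_j=c\,2^{-(J-j)/(2d)}\ \ (\nu=0),\qquad \eta_j=c/J\ \ (\nu=1),\qquad \eta_j=c\,2^{-j/(2d)}\ \ (\nu\ge2).$$
Choose $c$ so that $\sum_j\eta_j\le1/(4q)$. Then $H$ is 1-Lipschitz and $|H-2w\mathbf 1|\le w/4+a$. Since $2q-d=1-\nu$, in all three cases
$$\sum_{j=0}^J2^{jq}(\eta_j2^j)^{-(d-q)}\le CG(w). \tag{22}$$

The membrane is the set of sites
$$\Gamma=\{(u,v):u\in U,\ |v-H(u)|\le2\}.$$
Put $\pi(x)=P(x\in\Gamma\mid h)$. Given $h$, the first coordinate of $H(u)$ has density at most $2^{q-1}/a$, so $\pi\le1/2$. Define
$$g=f+\theta,\qquad\theta=\pm4\delta\,(1_\Gamma-\pi),$$
with the plus sign for filling and the minus sign for cutting. Then $E(\theta\mid h)=0$.

On $\Gamma$ the perturbation has size at least $2\delta$ and carries $f$ across the level zero. Elsewhere it leaves $f$ on the same side of zero. Thus $X(g)$ is obtained from $X(f)$ by adding the sites of $\Gamma$ when filling and by deleting them when cutting.

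Let $X'$ be the part of $X(g)$ in $D$. We show that it has the homology of a point. Over a site $u\in U$ the membrane is a box. This box contains $H(t)$ in its interior for every $t$ in the voxel of $u$, because $|H(t)-H(u)|\le1/2$.

When filling, every fibre of $X'$ over the $u$-coordinates is therefore star-shaped about $H(t)$. Hence $X'$ deformation retracts onto the graph of $H$.

When cutting, let $X_1$ be the box formed by the voxels with $x_1\le w$, and let $X_2$ be the union of the other voxels of $X'$. Each fibre of $X_2$ is a $k$-dimensional cube with an open box containing $H(t)$ removed. Radial motion away from $H(t)$ retracts both $X_2$ and $X_1\cap X_2$ onto the product of their convex bases with the boundary of that cube. The inclusion $X_1\cap X_2\subset X_2$ is thus a homotopy equivalence. By the Mayer–Vietoris sequence $X'$ has the homology of $X_1$.

In both cases the rest of the excursion set is unchanged and does not touch $D$. Hence
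$$\beta_k(g)=\beta_k(f)-1. \tag{23}$$

#### 5.4.2. Proof of (14)

Let $(h',\theta')$ be an independent copy of $(h,\theta)$, and let $N$ be the number of $u\in U$ with $|h(u)-h'(u)|\le2a+4$. We first bound the moments of $N$.

Expand $N^l$ as a sum over $u_1,\dots,u_l\in U$. Let $\rho$ be the distance of $u_l$ from the preceding points, with $\rho=\infty$ if $l=1$. There are at most $Cl$ choices of $u_l$ with $\rho<2$. Otherwise let $j\le J$ be the largest index with $2^{j+1}\le\rho$. Each $j$ arises for at most $Cl2^{jq}$ choices of $u_l$.

One vector of $F_{2^j}$ has weight at least $2^{-q}$ at $u_l$ and does not affect the preceding points. Given $h'$ and all the other vectors, $u_l$ is counted in $N$ with probability at most $C(\eta_j2^j)^{-(d-q)}$. By (22),
$$EN^l\le Cl\,G(w)\,EN^{l-1},\qquad\text{so}\qquad EN^l\le l!\,(CG(w))^l. \tag{24}$$

Let $L$ be the likelihood ratio of the mixture of the $P_g$ with respect to $P_f$. Then
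$$E_fL^2=E\exp\big(\langle\theta,\theta'\rangle/\sigma^2\big).$$
Given $h$ and $h'$, the variables $\sum_v\theta(u,v)\theta'(u,v)$, $u\in U$, have mean zero and are bounded by $C\delta^2$. They vanish unless $u$ is counted in $N$. They are independent for $u$ in one residue class modulo $8qa$. Hölder's inequality over these classes, Hoeffding's lemma and (24) give
$$E_fL^2\le E\exp(C\delta^4N/\sigma^4)\le1+C\delta^4G(w)/\sigma^4,$$
provided $\delta^4G(w)/\sigma^4$ is below a small constant. If it is not, (14) is trivial.

The total variation distance between $P_f$ and the mixture is therefore at most $C\delta^2\sqrt{G(w)}/\sigma^2$. By (3) and (23), the event $\hat\beta\ge\beta_k(f)$ has probability at most $1-\alpha$ under every $P_g$. This proves (14).

#### 5.4.3. Proof of (15)

Fix $h$. The variables $\sum_v\psi(u,v)\theta(u,v)$ have mean zero and are bounded by $C\delta(\sum_v\psi(u,v)^2)^{1/2}$. The same use of Hölder's inequality and Hoeffding's lemma gives
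$$E\exp(t\langle\psi,\theta\rangle)\le\exp(Ct^2\delta^2)\qquad\text{for all }t\in\mathbb R .$$
For $\delta\le c\varepsilon\sigma$ it follows that
$$\sum_\psi P\big(|\langle\psi,\theta\rangle|>\varepsilon\sigma\lambda_\psi\big)\le2\sum_\psi e^{-\lambda_\psi^2/2}<1 .$$
Some realization of $\theta$ therefore satisfies $|\langle\psi,\theta\rangle|\le\varepsilon\sigma\lambda_\psi$ for all $\psi$. With probability at least $\alpha$ we also have $|\langle\psi,Z\rangle|\le\lambda_\psi$ for all $\psi$, and then $f+\theta\in\mathcal L_n$. Together with (23) this proves (15).
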